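# Optimal Confidence in Parameter-Agnostic Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Sadiev et al. (2025a) proved that normalized error feedback with momentum reaches $\mathbb E\|\nabla f\|\le\varepsilon$ in $\tilde O(\varepsilon^{-b})$ rounds without knowing any problem constant. The exponent is $b=4$ for Polyak momentum, $b=7/2$ for gradient transport, and $b=3$ for STORM and Hessian-corrected momentum. We strengthen all five of their theorems to high-probability guarantees for a single returned point. Under their assumptions, a parameter-agnostic method with $n$ clients attains $\|\nabla f\|\le\varepsilon$ with probability $1-\beta$ in

$$O\!\left(\frac{\varepsilon^{-b}+\varepsilon^{-2}\log^2(1/\varepsilon)\log(1/\beta)}{n}\right)$$

rounds, plus a lower-order compression term. The leading term has no logarithm, and the cost of confidence is additive. We also prove that the second term, including the factor $\log^2(1/\varepsilon)$, is necessary whenever it dominates. This holds even for tuned, uncompressed, randomized algorithms in one dimension. Both results extend to heavy-tailed noise.

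## 1 Introduction

Clients in distributed training compress their messages to save bandwidth. Popular compressors such as Top-K are biased, and error feedback corrects the bias. EF21 (Richtárik et al., 2021) does so for heterogeneous clients, and momentum extends it to stochastic gradients (Fatkhullin et al., 2023). The stepsizes of these methods depend on constants that a user rarely knows.

Sadiev et al. (2025a) removed this dependence by normalizing the update. Their five theorems bound the expected gradient norm at a random iterate. Such a bound says little about one run: Markov's inequality turns it into $\tilde O((\beta\varepsilon)^{-b})$ rounds for failure probability $\beta$. Independent repetitions and the usual analyses of clipping do better, but they still multiply $\varepsilon^{-b}$ by a power of $\log(1/\beta)$.

This paper determines how reliable one run can be. With Hessian-corrected momentum or STORM, for example, the rate $(nT)^{-1/3}$ after $T$ rounds holds with failure probability

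$$\exp\!\big(-(nT)^{1/3}/\log^2(nT)\big).$$

No algorithm improves the order of this exponent.

## 2 Contributions

- **A method that finds its own clipping level.** Section 5 combines normalized steps, error feedback and five momentum updates with clipping. The clipping level is computed from the gradient norm at the best point found so far. No smoothness constant, noise level, compression parameter or horizon is needed.

- **An additive cost of confidence.** Theorem 1 holds for all rounds simultaneously and needs only a finite $p$-th noise moment, $p\in(1,2]$. It also gives the expectation rates of Sadiev et al. (2025a) with linear speedup and without logarithms in the leading term.

- **A matching lower bound.** Theorem 2 shows that the confidence term is optimal. In particular, the term $\varepsilon^{-2}\log(1/\beta)$ suggested by mean estimation is unattainable with a fixed budget.

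**Table 1.** High-probability complexities for $p=2$, omitting lower-order compression terms. Here $\Lambda=\log(1/\beta)$. PA means parameter-agnostic, CC means contractive compression, and SP means that the bound concerns a single returned point.

| Work | Noise | PA | CC | SP | Complexity |
|---|---|---|---|---|---|
| Ghadimi and Lan (2013) | light tails | ✗ | ✗ | ✓ | $\varepsilon^{-4}\Lambda+\varepsilon^{-2}\Lambda^2$ |
| Liu et al. (2023a) | light tails | ✗ | ✗ | ✗ | $\varepsilon^{-4}+\varepsilon^{-2}\Lambda$ |
| Chen et al. (2023) | light tails | ✗ | ✓ | ✗ | $\tilde O(\varepsilon^{-4}\,\mathrm{poly}(\Lambda)/n)$ |
| Hübler et al. (2024) | variance | ✓ | ✗ | ✗ | $\varepsilon^{-4}\,\mathrm{poly}(\Lambda)$ |
| Liu et al. (2023b), Sadiev et al. (2025b) | variance | ✗ | ✗ | ✗ | $\tilde O(\varepsilon^{-3}\,\mathrm{poly}(\Lambda))$ |
| Sadiev et al. (2025a), by Markov | variance | ✓ | ✓ | ✓ | $\tilde O((\beta\varepsilon)^{-b})$ |
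| **Theorem 1** | variance | ✓ | ✓ | ✓ | $(\varepsilon^{-b}+\varepsilon^{-2}\log^2(1/\varepsilon)\Lambda)/n$ |

## 3 Related Work

**Error feedback.** We transmit a vector by compressing its residual repeatedly. This device is due to Huang et al. (2022) and was also used by Chen et al. (2023). A stopping rule makes it independent of the compression parameter.

**Normalization and clipping.** High-probability bounds under moment assumptions were obtained by Cutkosky and Mehta (2021), Liu et al. (2023b), Hübler et al. (2024) and Sadiev et al. (2025b). Liu et al. (2023a) obtained an additive confidence term for tuned SGD with sub-Gaussian noise. Their bound concerns an average along the trajectory and does not identify a good point.

**Stochastic momentum algorithms.** Our updates adapt those of Cutkosky and Mehta (2020), Salehkaleybar et al. (2022), Tran and Cutkosky (2022), and Cutkosky and Orabona (2019). Periodic resets replace exponential forgetting, as in SPIDER (Fang et al., 2018).

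**Parameter-agnostic algorithms.** Jiang et al. (2026) obtain log-free expectation rates on one machine. The preprint arXiv:2612.48054 adapts variance reduction to unknown moment orders, given a bound on the initial gap. Attia and Koren (2024) and Zhao et al. (2026) match tuned SGD up to logarithms by grid search and validation.

**Selecting a good candidate.** The test with gradually relaxed thresholds is due to Grossman and Moshkovitz (2016). Gong and Sellke (2023) showed that $M$ pulls of an infinite-armed bandit give optimal failure probability $\exp(-\Theta(M/\log^2M))$. Their lower bound makes each arm look gradually worse. We use both ideas and prove the versions we need. To our knowledge, their consequence for finding stationary points is new.

## 4 Preliminaries

### 4.1 Notations

Norms are Euclidean for vectors and spectral for matrices, and $0/\|0\|=0$. We fix $p\in(1,2]$ and put $r=p/(p-1)\ge2$. The constants $c,C,C_1,\dots$ and those hidden in $\lesssim$ depend only on $p$.

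### 4.2 Problem Formulation

The problem is

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E f_i(x;\xi).$$

Samples are independent across clients and draws. In one **round**, a client either makes at most two oracle evaluations, or sends one compressed vector together with one bit that says whether it has finished. The server broadcasts without compression.

### 4.3 Assumptions

**Assumption 1.** Conditionally on the past, each use of the compressor satisfies $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$, where $\alpha\in(0,1]$.

**Assumption 2.** The gap $\Delta=f(x^0)-\inf f$ is finite.

**Assumption 3.** Every $\nabla f_i$ is $L$-Lipschitz, where $L>0$.

**Assumption 4.** Stochastic gradients are unbiased, and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^p\le\sigma_g^p$.

The remaining assumptions are used only by some variants.

**Assumption 5.** The Hessian $\nabla^2f$ is $L_h$-Lipschitz.

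**Assumption 6.** Stochastic Hessians are unbiased, and $\mathbb E\|\nabla^2f_i(x;\xi)-\nabla^2f_i(x)\|^p\le\sigma_h^p$.

**Assumption 7.** For all $x,y$, $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^p\le L_{\rm ms}^p\|x-y\|^p$.

For $p=2$ these are the assumptions of Sadiev et al. (2025a), with each client constant replaced by its maximum over the clients.

## 5 Clipped EF21 Methods with Five Momentum Updates

The inputs are $x^0$, an arbitrary length $\gamma_0>0$, the moment order $p$, and $\beta\in(0,1/2]$. Each variant has an exponent $\nu$ and a momentum correction $Y_i(x,z)$ for a step from $x$ to $x+z$. In the table, $h$ is the epoch length defined below, $\xi'$ is an independent sample, and $\theta$ is uniform on $(0,1)$. The constant $\ell$ is used only in the analysis.

| Variant | Extra assumptions | $\nu$ | $Y_i(x,z)$ | $\ell$ |
|---|---|---|---|---|
| SGDM | none | $2$ | not needed | $L$ |
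| IGT | 5 | $3/2$ | $\nabla f_i(x+hz;\xi)-\nabla f_i(x;\xi')$ | $L+\gamma_0L_h$ |
| RHM | 6 | $1$ | $h\nabla^2f_i(x+\theta z;\xi)z$ | $L+\sigma_h$ |
| HM | 5, 6 | $1$ | $h\nabla^2f_i(x+z;\xi)z$ | $L+\sigma_h+\gamma_0L_h$ |
| MVR | 7 | $1$ | $h(\nabla f_i(x+z;\xi)-\nabla f_i(x;\xi))$ | $L+L_{\rm ms}$ |

The method runs through levels $q=4,16,64,\dots$. At level $q$, let $k$ be the least power of two with $k\ge32\log(q/\beta)$, and set

$$B=q^r,\quad K=\max\{q^2,k\},\quad N=\max\{q^\nu,k\},\quad h=\frac KN,\quad\gamma=\frac{\gamma_0q}{K}.$$

A level makes $K$ steps in $N$ epochs of length $h$. For SGDM, $h=1$ and a batch average takes the place of the momentum average. In all cases,

$$K\gamma=\gamma_0q,\qquad\gamma\le\gamma_0/q,\qquad h\gamma\le\gamma_0q^{1-\nu}\le\gamma_0.\tag{1}$$

The method uses three subroutines.

**$\mathrm{Avg}(X_i,B')$.** Client $i$ averages $\lceil B'/n\rceil$ fresh copies of $X_i$ into $v_i$. Starting from $g_i=0$, it repeatedly sends $\mathcal C(v_i-g_i)$ and adds this message to $g_i$. It stops when $\|v_i-g_i\|\le\|v_i\|/B^2$. The server returns $\frac1n\sum_ig_i$.

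**$\mathrm{Norm}(x)$.** Evaluate $\|\mathrm{Avg}(\nabla f_i(x;\xi),B)\|$ a total of $k$ times and return a median.

**$\mathrm{Select}$.** This routine uses the scale $\delta$ and the map $\mathrm{clip}$ from Algorithm 1. Put $s=\min\{k,q^2\}$, $J=\log_2s$ and $\kappa_j=2^j\cdot8k/s$.

1. Split $x^0,\dots,x^{K-1}$ into $s$ consecutive groups of equal size. Draw one candidate uniformly from each group, independently.
2. Examine the candidates in order. Give candidate $x$ the tests $j=0,\dots,J$, and discard it at its first failure. Test $j$ has size $\kappa_j$ and is passed if
$$\big\|\mathrm{Avg}\big(\mathrm{clip}\,\nabla f_i(x;\xi),\,BJ^2\kappa_j\big)\big\|\le(15+4j/J)\delta.$$
3. Return the first candidate that passes every test. Return $x^0$ if the list ends or the total size of the tests is about to exceed $32k$.

> **Algorithm 1.** Set $y=x^0$. For $q=4,16,64,\dots$:
>
> 1. Compute $\hat G=\mathrm{Norm}(y)$ and $\delta=\hat G/640$. Let $\mathrm{clip}$ be the projection onto the ball of radius $\delta B$ about the origin.
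> 2. Start from $x^0$. For $t=0,\dots,K-1$, compute
> $$g^t=\begin{cases}\mathrm{Avg}(\mathrm{clip}\,\nabla f_i(x^t;\xi),\,B)&\text{if }h\mid t,\\ g^{t-1}+\frac1h\mathrm{Avg}(\mathrm{clip}\,Y_i(x^{t-1},x^t-x^{t-1}),\,B/h)&\text{otherwise,}\end{cases}$$
> and set $x^{t+1}=x^t-\gamma g^t/\|g^t\|$.
> 3. Let $y'$ be the output of $\mathrm{Select}$. If $\mathrm{Norm}(y')<\hat G$, replace $y$ by $y'$.
>
> The output $\hat x^T$ after $T$ rounds is the current $y$.

The choice of $\delta$ is useful whatever the unknown constants are. If $\delta$ is large relative to the noise, the level reduces the gradient norm by a constant factor. If $\delta$ is small, then $y$ is already accurate enough for this level.

## 6 Convergence Theorems

Define

$$A=\Delta/\gamma_0+\gamma_0\ell+\sigma_g,\qquad G_0=\max_i\|\nabla f_i(x^0)\|.$$

**Upper bound.** One statement covers the five variants.

**Theorem 1.** *Let Assumptions 1–4 and the extra assumptions of the chosen variant hold. For $\varepsilon>0$, put $Q=\max\{2,A/\varepsilon,\sqrt{G_0/\varepsilon}\}$ and*

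$$T_\varepsilon=C\left[\frac{Q^{r+\nu}}n+\frac{Q^r\log^2Q\,\log(1/\beta)}n+\frac{\log(nQ)}\alpha\Big(Q^2+\log Q\,\log\frac1\beta\Big)\right].$$

*Then Algorithm 1 has the following properties.*

*(a) With probability at least $1-\beta$, $\|\nabla f(\hat x^T)\|\le\varepsilon$ for all $\varepsilon>0$ and all $T\ge T_\varepsilon$ simultaneously.*

*(b) $\mathbb E\|\nabla f(\hat x^T)\|\le\varepsilon$ whenever $T\ge T_\varepsilon$.*

For $p=2$, the exponent $r+\nu$ equals $4$, $7/2$ or $3$. Part (b) therefore gives the rates of Theorems 1–5 of Sadiev et al. (2025a), with $nT$ in place of $T$. Their logarithm and their factor $\alpha^{-2}$ are absent from the leading term. Part (a) keeps this leading term for every $\beta$ with $\log(1/\beta)\le Q^\nu/\log^2Q$.

The comparison has some costs. Algorithm 1 restarts at each level, uses a stopping bit, and needs growing batches, all of which are counted in $T$. Its bound contains the largest client smoothness constant rather than the average. The numerical constants are large.

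**Lower bound.** A *query* specifies a point $x$ and a sample $\xi$, either fresh or used before. It returns all derivatives of $f(\cdot;\xi)$ of order at least one at $x$.

**Theorem 2.** *Let $\gamma_0,A_0,\varepsilon>0$, and suppose that $Q=A_0/\varepsilon\ge C$ and $\log(1/\beta)\ge\sqrt Q$. Consider the one-dimensional problems with identical clients that satisfy Assumptions 2–7, with $G_0\le2\varepsilon$ and with $A\le A_0$ for every variant. Suppose that a randomized algorithm makes at most $S$ queries and, on each such problem, returns a point with $|f'|\le\varepsilon$ with probability at least $1-\beta$. Then*

$$S\ge c\,Q^r\log^2Q\,\log(1/\beta).$$

A round contains at most $2n$ queries, so Theorem 2 matches the second term of $T_\varepsilon$. When $\log(1/\beta)<\sqrt Q$, that term is dominated by the first.

For $p=2$, the first term matches known constant-confidence lower bounds in their respective oracle models. Arjevani et al. (2023) prove $\Omega(\varepsilon^{-4})$ under bounded variance and $\Omega(\varepsilon^{-3})$ under mean-squared smoothness. For zero-respecting algorithms, Arjevani et al. (2020) prove $\Omega(\varepsilon^{-7/2})$ with a Lipschitz Hessian and $\Omega(\varepsilon^{-3})$ with a stochastic Hessian oracle. Our proofs do not use these results.

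To obtain the statement in the introduction, fix $n$ and $\alpha$, let $p=2$, and take

$$\log(1/\beta)=(nT)^{\nu/(2+\nu)}/\log^2(nT).$$

For large $T$, Theorem 1 gives accuracy $O(A(nT)^{-1/(2+\nu)})$. By Theorem 2, no algorithm attains this accuracy with a value of $\log(1/\beta)$ of larger order.

## 7 Conclusion

Parameter-agnostic error feedback can return a stationary point with the best possible reliability, under moment assumptions alone. With bounded variance, confidence costs an additive $\varepsilon^{-2}\log^2(1/\varepsilon)\log(1/\beta)$ samples for all five variants. The squared logarithm is the price of identifying one good point on the trajectory.

**Future work.** We do not claim that the compression term is optimal, and we report no experiments. It remains open whether a method without restarts, or without knowledge of $p$, has the same guarantee.

# Supplementary Materials

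## A Key Inequalities

The first lemma is a form of the inequality of Pinelis (1994).

**Lemma 1.** *Let $M$ be a finite sum of vector martingale differences of norm at most $2/\lambda$. Suppose that their conditional second moments have deterministic bounds with sum $V$. Then $\mathbb Ee^{\lambda\|M\|}\le2e^{4\lambda^2V}$.*

*Proof.* Let $\phi(x)=\cosh\|x\|$. The eigenvalues of $\nabla^2\phi(x)$ are $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, and both are at most $\phi(x)$. Also $\phi(x+z)\le e^{\|z\|}\phi(x)$. Since $e^2/2<4$, Taylor's formula gives

$$\phi(x+z)\le\phi(x)(1+4\|z\|^2)+\langle\nabla\phi(x),z\rangle\qquad\text{for }\|z\|\le2.$$

Taking conditional expectations successively yields $\mathbb E\phi(\lambda M)\le e^{4\lambda^2V}$. Finally, $e^u\le2\cosh u$. ∎

The second lemma is the standard bias and variance estimate for clipping.

**Lemma 2.** *Let $\delta\ge100A/q$. Suppose that $X$ has mean $\mu$, with $\|\mu\|\le\delta B/2$ and $\mathbb E\|X-\mu\|^p\le(2A)^p$. Then*

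$$\|\mathbb E\,\mathrm{clip}X-\mu\|\le\delta/10,\qquad\mathbb E\|\mathrm{clip}X-\mathbb E\,\mathrm{clip}X\|^2\le\delta^2B/25.$$

*Proof.* Put $\tau=\delta B$ and note that $B^{p-1}=q^p$. We have

$$\|\mathrm{clip}X-X\|\le(\|X-\mu\|-\tau/2)_+\le(2/\tau)^{p-1}\|X-\mu\|^p.$$

The bias is therefore at most $8\delta(A/(\delta q))^p\le\delta/10$. Next, $\|\mathrm{clip}X-\mu\|\le\min\{2\tau,\|X-\mu\|\}$. Hence the variance is at most

$$(2\tau)^{2-p}(2A)^p=4\delta^2B(A/(\delta q))^p\le\delta^2B/25.\qquad∎$$

## B Proof of Theorem 1

Fix a level $q$, condition on the earlier levels, and write

$$a_q=A/q+G_0/q^2.$$

By (1), every iterate up to this level lies within $\gamma_0q$ of $x^0$. Smoothness gives $\|\nabla f(x^0)\|\le\sqrt{2L\Delta}\le A$. Thus every such iterate $x$ satisfies

$$\|\nabla f_i(x)\|\le G_0+\gamma_0Lq\le q^2a_q,\qquad\|\nabla f(x)\|\le2Aq.\tag{2}$$

A call of $\mathrm{Avg}$ on clipped vectors always has transmission error at most $\delta B/B^2=\delta/B$.

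### B.1 Deriving the descent inequality

For any vectors $v$ and $g$, we have $\langle v,g/\|g\|\rangle\ge\|v\|-2\|g-v\|$. Smoothness therefore gives the usual inequality for normalized steps:

$$f(x^{t+1})\le f(x^t)-\gamma\|\nabla f(x^t)\|+2\gamma\|g^t-\nabla f(x^t)\|+L\gamma^2/2.$$

Summing and using (1),

$$\frac1K\sum_{t<K}\|\nabla f(x^t)\|\le a_q+\frac2K\sum_{t<K}\|g^t-\nabla f(x^t)\|.\tag{3}$$

### B.2 Error bound I: estimating the scale

**Lemma 3.** *With conditional probability at least $1-e^{-k/8}$, a call of $\mathrm{Norm}(x)$ is within $12a_q$ of $\|\nabla f(x)\|$.*

*Proof.* For independent centered vectors $\zeta_j$, symmetrization gives

$$\mathbb E\Big\|\sum\zeta_j\Big\|\le2\,\mathbb E\Big(\sum\|\zeta_j\|^2\Big)^{1/2}\le2\Big(\sum\mathbb E\|\zeta_j\|^p\Big)^{1/p}.$$

One evaluation averages at least $B$ samples, so its expected sampling error is at most $2\sigma_gB^{-1/r}\le2a_q$. By (2), its expected transmission error is at most $(q^2a_q+\sigma_g)/B^2\le a_q$.

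By Markov's inequality, each evaluation errs by more than $12a_q$ with conditional probability at most $1/4$. The number of such evaluations is dominated by a $\mathrm{Binomial}(k,1/4)$ variable. By Hoeffding's inequality, it reaches $k/2$ with probability at most $e^{-k/8}$. ∎

### B.3 Error bound II: the trajectory

**Lemma 4.** *Condition on $\delta$, and suppose that $\delta\ge100a_q$. With probability at least $1-e^{-k/2}$,*

$$\frac1K\sum_{t<K}\|\nabla f(x^t)\|\le6\delta.\tag{4}$$

*Proof.* We first check that Lemma 2 applies to every clipped sample. For gradients, this follows from (2), $B\ge q^2$ and Assumption 4. For corrections, (1) gives $\|\mathbb EY_i\|\le Lh\gamma\le A\le\delta B/2$. The centered $L^p$ norm of $Y_i$ is at most $2\sigma_g$ for IGT and at most $2\ell h\gamma$ for the other variants. Both bounds are at most $2A$.

Next consider the bias of $\frac1{nh}\sum_iY_i(x,z)$ as an estimator of $\nabla f(x+z)-\nabla f(x)$. It is zero for RHM and MVR. By Taylor's formula, it is at most $L_h(h+1)\gamma^2/2$ for IGT and at most $L_h\gamma^2/2$ for HM. An epoch has $h-1$ corrections, so by (1) their total bias is at most $\gamma_0^2L_h/q\le a_q$ in both cases.

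Apart from transmission errors, $g^t$ is a weighted sum of the clipped samples of the current epoch. The weights are deterministic, each is at most $1/B$, and their sum is at most $2$. Let $M^t$ be the same sum with each sample centered at its conditional mean. Adding the clipping bias, the transmission error and the correction bias gives

$$\|g^t-\nabla f(x^t)\|\le\|M^t\|+\frac{2\delta}{10}+\frac{2\delta}B+a_q\le\|M^t\|+\frac\delta2.\tag{5}$$

The increments of $M^t$ have norm at most $2\delta$, and their variance bounds sum to at most $2\delta^2/25$. Condition on the history before the epoch. Lemma 1 with $\lambda=1/\delta$ gives

$$\mathbb Ee^{\|M^t\|/\delta}\le2e^{8/25}\le3.$$

By Jensen's inequality, the same bound holds with $\|M^t\|$ replaced by its average over the epoch. Conditioning successively on the $N$ epochs,

$$\mathbb E\exp\Big(\frac N{K\delta}\sum_{t<K}\|M^t\|\Big)\le3^N.$$

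Hence $\frac1K\sum_t\|M^t\|\le2\delta$, except with probability $(3/e^2)^N\le e^{-k/2}$. Together with (3) and (5), this proves (4). ∎

The proof controls only the sum of the errors over the epochs. No single epoch has to be accurate with high probability, which is why confidence does not multiply the leading term.

### B.4 Error bound III: selecting one point

**Lemma 5.** *Condition on $\delta\ge100a_q$ and on a trajectory satisfying (4). With probability at least $1-2e^{-k/8}$, $\mathrm{Select}$ returns a point with gradient norm at most $20\delta$.*

*Proof.* Note that $s\ge16$, $4\le J\le B$, $\kappa_0\ge8$ and $\kappa_J=8k$. Call a candidate *good* if its gradient norm is at most $14\delta$.

If $s=q^2$, each group has diameter at most $\gamma_0/q$. The average gradient norm of the candidates is then at most $6\delta+a_q\le7\delta$, so at least half of them are good. Otherwise $s=k$, and (4) shows that the expected number of good candidates is at least $s/2$. In either case, by Hoeffding's inequality, at least $s/4$ candidates are good except with probability $e^{-k/8}$. Fix such a list.

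For a candidate $x$, put $\bar g(x)=\frac1n\sum_i\mathbb E\,\mathrm{clip}\,\nabla f_i(x;\xi)$. This vector is the same for all tests of $x$, and Lemma 2 gives $\|\bar g(x)-\nabla f(x)\|\le\delta/10$.

Draw the samples for all possible tests in advance. Call a test *faulty* if its sample mean differs from $\bar g(x)$ by more than $\delta/J$. For test $j$, the increments have norm at most $2\delta/(J^2\kappa_j)$, and $V\le\delta^2/(25J^2\kappa_j)$. Lemma 1 with $\lambda=2J\kappa_j/\delta$ gives

$$\Pr(\text{test }j\text{ is faulty})\le2e^{-2\kappa_j+16\kappa_j/25}\le2e^{-\kappa_j}.$$

Including transmission, a test that is not faulty reports a value within $2\delta/J$ of $\|\bar g(x)\|$. This has three consequences.

1. A good candidate with no faulty test passes every test.
2. A candidate that passes a non-faulty test $J$ has gradient norm at most $20\delta$.
3. If a candidate passes test $j-1$ and fails test $j$, then one of the two is faulty, because their thresholds differ by $4\delta/J$.

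For each candidate, let $X$ be the largest size of a faulty test, with $X=0$ if there is none. These $s$ variables are independent, and

$$\mathbb Ee^{X/2}\le1+\sum_j2e^{-\kappa_j/2}\le e^{1/2}.$$

Thus $\sum X<2k$, except with probability $e^{s/2-k}\le e^{-k/2}$. Assume this event.

Fewer than $2k/\kappa_0=s/4$ candidates have a faulty test. By item 1, some candidate would pass every test. By item 3, a discarded candidate uses tests of total size at most $\kappa_0+4X$. The accepted candidate uses at most $2\kappa_J$. The total size is therefore at most

$$s\kappa_0+4\sum X+2\kappa_J\le32k,$$

so the cap does not interrupt the search. Finally, no test $J$ is faulty, since $\kappa_J>2k$. Item 2 completes the proof. ∎

### B.5 Bounding the progress of a level

Let $\Gamma_q$ be the value of $\|\nabla f(y)\|$ after level $q$, and let $\Gamma_1=\|\nabla f(x^0)\|\le a_1$. We apply Lemma 3 twice and, if $\delta\ge100a_q$, Lemmas 4 and 5. Their total failure probability is at most

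$$5e^{-k/8}\le5(\beta/q)^4\le\beta/q^2.$$

Suppose that none of them fails. Then $\Gamma_q\le\min\{\hat G,\mathrm{Norm}(y')\}+12a_q$.

- If $\delta<100a_q$, then $\hat G<64000a_q$.
- If $\delta\ge100a_q$, then $\mathrm{Norm}(y')\le20\delta+12a_q$, and $20\delta=\hat G/32\le(\Gamma_{q/4}+12a_q)/32$.

In both cases,

$$\Gamma_q\le\Gamma_{q/4}/32+C_1a_q,\qquad C_1=64012.\tag{6}$$

We have $a_{q/4}\le16a_q$, and the sum of $q^{-2}$ over all levels is $1/15$. Induction and a union bound give

$$\Pr(\Gamma_q\le2C_1a_q\text{ for all }q)\ge1-\beta/15.\tag{7}$$

By (2), the failure event of level $q$ contributes at most $2Aq\cdot q^{-2}\le2a_q$ to $\mathbb E\Gamma_q$. So (6) also holds in expectation with $C_1+2$ in place of $C_1$, and

$$\mathbb E\Gamma_q\le2(C_1+2)a_q.\tag{8}$$

### B.6 Deriving the convergence rate

Level $q$ calls $\mathrm{Avg}$ at most $2k+K+4s\le7K$ times. Let $H_q$ be the sum of $7K$ over the levels up to $q$. Since $k\le64\log(q/\beta)$,

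$$k\le H_q\lesssim q^2+\log q\,\log(1/\beta).$$

The batch arguments at level $q$ sum to at most $B(2k+2N+32kJ^2)$, where $J\le2\log_2q$. Since $\log^3q\lesssim q^\nu$, the number of sampling rounds through level $q$ is at most

$$H_q+\frac{Cq^r}n\big(q^\nu+\log^2q\,\log(1/\beta)\big).\tag{9}$$

Let $R$ be the number of message rounds in any one of these calls, and let $B$ take its value at level $q$. Assumption 1, Markov's inequality and a union bound over the clients give

$$\Pr(R>j\mid\text{past})\le nB^4(1-\alpha)^j\qquad\text{for integers }j\ge0.$$

Consequently,

$$\mathbb E[e^{\alpha R/2}\mid\text{past}]\le\int_0^\infty\min\{1,enB^4/u^2\}\,du=\sqrt{4enB^4}.$$

Multiply these bounds over the calls and apply Markov's inequality. Except with probability $e^{-H_q}\le\beta/q^2$, the number of message rounds through level $q$ is at most

$$H_q\big(\log(4enB^4)+2\big)/\alpha.\tag{10}$$

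Given $\varepsilon$, choose the level $q\in[C_2Q,4C_2Q)$ for a large constant $C_2$. Then $a_q\le2\varepsilon/C_2$. For a suitable $C$, the sum of (9) and (10) is at most $T_\varepsilon$.

With probability at least $1-2\beta/15$, the event in (7) holds and (10) holds for all levels. For $T\ge T_\varepsilon$, the output then comes from a level $q'\ge q$. Its gradient norm is at most $2C_1a_q\le\varepsilon$. This proves (a).

For (b), level $q$ is unfinished at round $T$ with probability at most $q^{-2}$, and (2) applies in that case. Using (8),

$$\mathbb E\|\nabla f(\hat x^T)\|\le\frac{2Aq}{q^2}+\sum_{q'\ge q}\mathbb E\Gamma_{q'}\lesssim a_q,$$

where the sum runs over levels. This is at most $\varepsilon$ when $C_2$ is large enough. ∎

## C Proof of Theorem 2

### C.1 A selection problem

Let $\mu_0,\mu_1,\dots$ be independent and uniform on $(0,1)$. Pulling arm $j$ reveals $\log\mu_j+Z$, where $Z$ is a fresh standard Gaussian. Define

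$$D(\mu)=\sup_{l\ge0}\sum_{j<l}(2-8\mu_j).$$

The summands have negative mean, so $D(\mu)$ is finite almost surely.

**Lemma 6.** *Let $m$ exceed a sufficiently large absolute constant, and let $M\ge\sqrt m$ be an integer. If a deterministic strategy makes at most $M$ pulls and names an arm $\hat\jmath$, then*

$$\Pr\big(\mu_{\hat\jmath}\le e^{-3}\text{ and }D(\mu)\le m\big)\ge\tfrac12\exp(-CM/\log^2m).$$

*Proof.* After the strategy stops, pull the named arm until there have been $2M$ pulls in all. Let $t_j$ be the final number of pulls of arm $j$, so that $t_{\hat\jmath}\ge M$. Let $P$ be the joint law of $\mu$ and the observations.

*A slow drift.* Put $u=m^{1/4}$ and $\eta=6/\log u$. Define

$$b_i=\eta\max\{0,\log(iu/M)\},\qquad\bar b_t=\frac1t\sum_{i\le t}b_i,\qquad v_t=\sum_{i\le t}(b_i-\bar b_t)^2,$$

with $\bar b_0=v_0=0$. Both $\bar b_t$ and $v_t$ vanish for $t\le M/u$. For $t\le2M$,

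$$\bar b_t\le\eta\log(2u)\le12,\qquad v_t\le\sum_{i\le t}(b_t-b_i)^2\le\eta^2\sum_{i\le t}\log^2\frac ti\le2\eta^2t.\tag{11}$$

For $t\ge M$, the inequality $\frac1t\sum_{i\le t}\log i\ge\log t-1$ gives

$$\bar b_t\ge\eta(\log u-1)\ge3.\tag{12}$$

*A modified experiment.* Draw $\mu$ as before, but answer the $i$-th pull of arm $j$ with $\log\mu_j-b_i+Z_{j,i}$. At the end, set $\mu'_j=\mu_je^{-\bar b_{t_j}}$. Let $\tilde P$ be the joint law of $\mu'$ and the observations.

By (12), $\mu'_{\hat\jmath}\le e^{-3}$ always. At most $2u$ arms have $t_j>M/u$, and only these arms change. Hence $D(\mu')\le D(\mu)+16u$.

*The likelihood ratio.* The counts $t_j$ are functions of the observations. For fixed observations, the map $\log\mu\mapsto\log\mu'$ therefore translates finitely many coordinates and has Jacobian one. The prior density of $\log\mu_j$ is $e^w$ on $w\le0$. Thus, at an outcome of the modified experiment,

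$$\begin{aligned}\log\frac{d\tilde P}{dP}&=\sum_j\Big[\bar b_{t_j}+\frac12\sum_{i\le t_j}\big((Z_{j,i}+\bar b_{t_j}-b_i)^2-Z_{j,i}^2\big)\Big]\\&=\sum_j\Big[\bar b_{t_j}+\frac{v_{t_j}}2+W_{j,t_j}\Big],\end{aligned}$$

where $W_{j,t}=\sum_{i\le t}(\bar b_t-b_i)Z_{j,i}$. Only arms with $t_j>M/u$ contribute.

Generate the noise from $2M$ independent Gaussian sequences, assigned to the arms in the order of their first pulls. For each sequence and each fixed $t$, we have $\mathbb Ee^{W-v_t/2}=1$. Markov's inequality and a union bound over $4M^2$ pairs show that, with probability at least $3/4$,

$$W_{j,t}\le v_t/2+\log(16M^2)$$

for every pulled arm $j$ and every $t\le2M$.

For large $m$, we also have $16u\le m/2$ and $\Pr(D(\mu)\le m/2)\ge3/4$. So with probability at least $1/2$, both $D(\mu')\le m$ and, by (11),

$$\log\frac{d\tilde P}{dP}\le4\eta^2M+2u\big(12+\log(16M^2)\big)\le\frac{CM}{\log^2m}.$$

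The last step uses $u\le\sqrt M$ and $\log m\le2\log M$. Changing measure from $\tilde P$ to $P$ proves the lemma. ∎

### C.2 The hard functions

Fix a smooth function $\psi$ supported in $(0,1)$, with $0\le\psi\le2$ and $\int\psi=1$. Let $m=c_0Q$ for a small constant $c_0\le1$, and put $\rho=m^{-r}$. Take $x^0=0$ and $f(0)=0$, and define

$$f'(x)=-2\varepsilon+8\varepsilon\sum_{j\ge0}\mu_j\,\psi(x/\gamma_0-j).$$

Call $[j\gamma_0,(j+1)\gamma_0)$ cell $j$. Define $f(x;\xi)$ by replacing each $\mu_j$ with

$$X_j=\mu_j\,e^{Z_j-1/2}\chi_j/\rho.$$

Here $\xi=(Z_j,\chi_j)_{j\ge0}$ has independent entries, $Z_j$ is standard Gaussian, and $\chi_j$ is $\mathrm{Bernoulli}(\rho)$. Then $\mathbb EX_j=\mu_j$ and $\mathbb EX_j^p\le e\rho^{1-p}=em^p$.

At most one summand is nonzero at any point. Assumptions 3–7 therefore hold with

$$\gamma_0L+\gamma_0^2L_h\lesssim\varepsilon,\qquad\sigma_g+\gamma_0\sigma_h+\gamma_0L_{\rm ms}\lesssim\varepsilon m.$$

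For Assumption 7, integrate $f''(\cdot;\xi)$ between the two points and apply Minkowski's inequality.

The function changes by $\varepsilon\gamma_0(8\mu_j-2)$ across cell $j$. Also $f'\ge-2\varepsilon$ everywhere, and $f\ge0$ on the negative axis. Hence $\Delta\le\varepsilon\gamma_0(D(\mu)+2)$, while $G_0=2\varepsilon$. For small $c_0$, every $\mu$ with $D(\mu)\le m$ gives a problem in the class of Theorem 2.

If $\mu_j\le e^{-3}$, then throughout cell $j$,

$$f'\le-2\varepsilon+16e^{-3}\varepsilon<-\varepsilon.$$

On the negative axis, $f'=-2\varepsilon$.

### C.3 Deriving the lower bound

A query in cell $j$ with sample $\xi$ reveals only a function of $X_j$, and a query on the negative axis reveals nothing. We can therefore simulate the algorithm in the selection problem. For each new pair of a sample and a cell, toss the next $\mathrm{Bernoulli}(\rho)$ coin. On tails, set $X_j=0$. On heads, pull arm $j$, observe $w$, and set $X_j=e^{w-1/2}/\rho$. At the end, name the cell containing the output, or cell $0$ if the output is negative.

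With probability at least $1/2$, the first $S$ coins contain at most $2S\rho$ heads. Fix such coins and the random seed of the algorithm. Lemma 6 applies with

$$M=\big\lceil\max\{2S\rho,\sqrt m\}\big\rceil.$$

On the event in that lemma, the problem belongs to the class and the output has $|f'|>\varepsilon$. The algorithm fails with probability at most $\beta$ on each problem in the class. Averaging over $\mu$, the coins and the seed gives

$$\beta\ge\tfrac14\exp(-CM/\log^2m).$$

Since $\log(1/\beta)\ge\sqrt Q\ge\sqrt m$ and $m$ is large,

$$M\ge c\log^2m\,\log(1/\beta)>\sqrt m+1.$$

It follows that $2S\rho\ge M-1$. Substituting $\rho=m^{-r}$ and $m=c_0Q$ yields

$$S\ge c\,Q^r\log^2Q\,\log(1/\beta).\qquad∎$$
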